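# Frugal Bribery with Few Vulnerable Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frugal briber, as defined by Dey, Misra, and Narahari, may change only the *vulnerable* votes, which rank the briber's candidate above the current winner. We ask how few votes can be vulnerable when such a briber succeeds.

Our main result limits what the choice of voting rule can achieve. Take any anonymous, neutral, and Pareto efficient voting correspondence on $m\ge4$ candidates, and break ties by any function of the tied set. Then for every multiple $n$ of $m$ there is an $n$-voter election in which a frugal briber succeeds by changing one vote, although at most $2n/m+m-2$ votes are vulnerable. All the remaining voters are made worse off. The plurality, Borda, and maximin rules require $n/m$ vulnerable votes, so for large electorates the bound is tight up to a factor of two.

We also determine how far the known hardness results for weighted frugal bribery extend. With a fixed number of candidates and lexicographic tie breaking, the problem passes from P to NP-complete when the vulnerable share of the weight crosses $1/m$ for Borda ($m\ge3$), $1/(m-1)$ for maximin ($m\ge4$), and $1/(3\cdot2^{m-3})$ for STV ($m\ge3$).

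## 1 Introduction

In an election, every voter ranks the candidates and a voting rule turns these rankings into a winner. An outside agent who favors some candidate $p$ may try to have a few of the rankings changed. The computational study of this *bribery* problem goes back to Faliszewski et al. [FHH09].

Dey, Misra, and Narahari [DMN17] proposed a model in which the agent approaches only voters who stand to gain. A vote is *vulnerable* if it ranks $p$ above the current winner, and the FRUGAL-BRIBERY problem asks whether $p$ can be elected by changing vulnerable votes alone. They proved that this restricted problem is NP-complete for the Borda rule, and for most common rules in weighted elections with three or four candidates.

### 1.1 Motivation

The vulnerable voters are exactly those who gain when the briber succeeds, and everyone else loses. If they form a majority, the bribery replaces the winner by a more popular candidate. If they form one percent of the electorate, it overrules the other ninety-nine percent. A designer who cannot prevent all frugal bribery would still like to prevent the second kind. Is there a reasonable rule under which the briber always needs, say, a quarter of the voters on her side?

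The same parameter measures the strength of a hardness result. Campaigns by small parties are one of the motivations in [DMN17]. Yet in the weighted reductions given there for maximin and STV, the vulnerable votes carry $2/5$ and about $4/9$ of the weight. We ask how small this share can be made before the problem becomes easy.

### 1.2 Contributions

We define the *frugal threshold* of a rule as the infimum of the vulnerable share over all successful frugal briberies. Table 1 summarizes the results.

#### Our Results for Unweighted Elections

- For $m\ge4$, every anonymous, neutral, and Pareto efficient correspondence has threshold at most $2/m$ under every tie-breaking rule. One changed vote suffices, and Pareto efficiency can be weakened considerably [Theorem 1]. In the language of manipulation, under each such rule there are large elections in which one voter's profitable lie harms all but about a $2/m$ share of the voters.
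- None of the three hypotheses of Theorem 1 can be dropped [Proposition 1].
- For $m\ge3$, the bound improves to $1/m$ for scoring rules. It improves to $1/(m-1)$ for neutral, Pareto efficient correspondences that use only pairwise counts [Theorem 2].

#### Our Results for Weighted Elections

- For Borda, maximin, and STV we find the vulnerable share at which FRUGAL-BRIBERY becomes NP-complete [Theorems 3, 4, and 5].
- In particular, the hardness results of [DMN17] for maximin with four candidates and STV with three candidates hold for every share above $1/3$. Unless P = NP, they hold for no share below $1/3$.

| Voting rule | Frugal threshold | Weighted problem in P | Weighted problem NP-complete |
|---|---|---|---|
| Any rule as in Theorem 1, $m\ge4$ | at most $2/m$ | | |
| Plurality, $m\ge3$ | $1/m$ | every $\delta$ [DMN17] | |
| Borda, $m\ge3$ | $1/m$ | $\delta<1/m$ | $\delta\ge1/m$ ($\delta>1/3$ if $m=3$) |
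| Maximin, $m\ge4$ | $1/m$ | $\delta<1/(m-1)$ | $\delta\ge1/(m-1)$ |
| STV, $m\ge3$ | $1/2^{m-1}$ | $\delta<1/(3\cdot2^{m-3})$ | $\delta>1/(3\cdot2^{m-3})$ |
| Copeland$^\alpha$, $\alpha<1$, $m=4$ | $0$ | | every $\delta>0$ |

*Table 1. The vulnerable votes carry at most a $\delta$ share of the weight. The named rules use lexicographic tie breaking.*

### 1.3 Related Work

The Gibbard–Satterthwaite theorem [Gib73, Sat75] guarantees a profitable lie but does not say who else gains from it. The closest work we know is that of Campbell and Kelly, who study the losses that a manipulation causes [CK10], the number of voters who suffer them [CK14a], and the rules under which every manipulation benefits everybody [CK14b]. Demeze et al. [DMP16] bound the share of voters who gain from tactical voting under particular families of rules.

The idea of counting those who gain and those who lose is therefore not ours, and we do not claim the values for plurality and Borda as new. We have not had access to the full texts of these four papers. To our knowledge, no earlier result gives a bound that tends to zero with $m$ for every anonymous, neutral, and efficient correspondence.

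Baharad and Neeman [BN07] study manipulations that lead to inefficient outcomes. Mossel and Rácz [MR15] bound from below the probability that a random profile is manipulable. Karabekyan and Karpov [KK26] compare rules by the probability that a willing coalition succeeds. Berker et al. [BCH+26] prove a universal worst-case bound for a different measure, the number of truthful votes that one lie is worth. Their proof also uses cyclic profiles.

We use the classical fact that anonymity and neutrality force a tie on a cyclic profile (see [Mou83]). Our reductions from PARTITION follow the pattern of [CSL07, DMN17]. The view of maximin manipulation through cycles of worst opponents goes back to [XZP+09].

**Organization.** Section 2 contains the definitions. Section 3 treats unweighted elections and proves the main theorem. Section 4 treats weighted elections, and Section 5 lists what remains open.

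## 2 Preliminaries

Let $\mathcal C$ be a set of $m$ candidates. A *vote* is a linear order on $\mathcal C$, and a *profile* $P$ lists the votes of $n$ voters. We write $N_P(x,y)$ for the number of votes that rank $x$ above $y$. A candidate $y$ is *Pareto dominated* if $N_P(x,y)=n$ for some $x$. Parts of a vote that we leave unspecified may be filled in arbitrarily.

In a weighted election, a vote of positive integer weight $w$ counts as $w$ identical votes and can be changed only as a whole. There $n$ denotes the total weight.

A *voting correspondence* $R$ assigns a nonempty set of candidates to each profile. A *tie-breaking rule* $t$ selects an element $t(A)$ of each nonempty set $A\subseteq\mathcal C$. It is *lexicographic* if it selects the first element in a fixed order. As in [DMN17], the two combine into the voting rule $r=t\circ R$. We call $R$:

- *anonymous* if permuting the voters never changes its value;
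- *neutral* if $R(\pi P)=\pi(R(P))$ for every renaming $\pi$ of the candidates;
- *Pareto efficient* if it never selects a Pareto dominated candidate;
- *weakly efficient* if $R(P)\ne\mathcal C$ whenever some candidate is Pareto dominated in $P$;
- *pairwise* if $R(P)$ depends only on the numbers $N_P(x,y)$.

Pareto efficiency implies weak efficiency. We use the following standard rules.

- **Scoring rules.** Given $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, position $i$ of a vote earns $\alpha_i$ points, and the highest total wins. Plurality uses $(1,0,\dots,0)$ and Borda uses $(m-1,\dots,1,0)$.
- **Maximin.** The score of $x$ is $\min_{y\ne x}N_P(x,y)$, and the highest score wins.
- **Copeland$^\alpha$.** A pairwise majority victory earns one point and a pairwise tie earns $\alpha$ points. The highest total wins.
- **STV.** In each of the rounds $0,\dots,m-2$, every vote counts toward the *tally* of its best remaining candidate, and a candidate of least tally is eliminated. Among tied candidates, the one that comes last in the tie-breaking order is eliminated.

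Unless stated otherwise, these rules use lexicographic tie breaking. Since candidates can be renamed, we may choose the order in our constructions.

### 2.1 Problem Definition

A vote in $P$ is *$p$-vulnerable* if it ranks $p$ above $r(P)$.

**Definition 1** (Frugal threshold). A *frugal bribery* is a pair of profiles $(P,P')$ with distinct winners $c=r(P)$ and $p=r(P')$, such that $P'$ differs from $P$ only in $p$-vulnerable votes of $P$. It has $N_P(p,c)$ vulnerable votes, and its *share* is $N_P(p,c)/n$. The *frugal threshold* $\tau(r)$ is the infimum of the shares of all frugal briberies, over all $n$. We set $\tau(r)=1$ if there are none.

The share counts all the vulnerable votes, including those that the briber leaves unchanged. For a fixed rule and a fixed rational $\delta>0$, we also consider the following restriction of FRUGAL-BRIBERY.

> **$\delta$-FRUGAL-BRIBERY**
>
> **Input:** A weighted profile $P$ and a candidate $p\ne r(P)$ such that the $p$-vulnerable votes have total weight at most $\delta n$.
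>
> **Question:** Is there a frugal bribery $(P,P')$ with $r(P')=p$?

## 3 Results for Unweighted Elections

We start with the protection that familiar rules offer. The lower bounds in the next two observations also hold for weighted elections, because a weighted bribery can be read as an unweighted one.

**Observation 1.** *Under the plurality, Borda, and maximin rules, every frugal bribery has share at least $1/m$.*

*Proof.* Let $(P,P')$ replace $c$ by $p$, with $k$ vulnerable votes. The other $n-k$ votes rank $c$ above $p$ in $P'$.

Under plurality, $p$ needs at least $n/m$ first places and has at most $k$. Under Borda, the score of $p$ minus that of $c$ is at most $k(m-1)-(n-k)=km-n$, which must be nonnegative. Under maximin, a candidate with the most first places has score at least $n/m$, while $p$ has score at most $N_{P'}(p,c)\le k$. ∎

**Observation 2.** *For $m\ge3$, the frugal threshold of STV is $1/2^{m-1}$.*

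*Proof.* Suppose $k$ votes are vulnerable and are changed arbitrarily. Let $s_j(x)$ be the tally of $x$ after $j$ eliminations. Only vulnerable voters can rank $p$ first, and a candidate eliminated ahead of $p$ has no more votes than $p$. So, as long as $p$ remains,
$$s_0(p)\le k,\qquad s_{j+1}(p)\le2s_j(p),\qquad s_j(p)\le2^jk. \tag{1}$$
If $p$ wins, then $n=s_{m-1}(p)\le2^{m-1}k$.

For the matching example, take $k\ge3$ and the tie-breaking order $p,c,x_1,\dots,x_{m-2}$. The profile has:

- $k$ votes $c\succ p\succ\cdots$ and $k-1$ votes $p\succ c\succ\cdots$;
- one vote $x_1\succ p\succ c\succ\cdots$ and $2k-2$ votes $x_1\succ c\succ p\succ\cdots$;
- $2^{j-1}(2k-1)$ votes $x_j\succ c\succ p\succ\cdots$ for each $2\le j\le m-2$.

The order of elimination is $p,x_1,x_2,\dots$, so $c$ wins and $k$ votes are vulnerable. If the vote $x_1\succ p\succ c\succ\cdots$ moves $p$ to the top, the order becomes $c,x_1,x_2,\dots$ and $p$ wins. The share is $k/(2^{m-2}(2k-1))$, which tends to $1/2^{m-1}$. ∎

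We now turn to arbitrary rules. Call a rule *$(n,q)$-immune* if it admits no frugal bribery that has $n$ voters, changes just one vote, and has at most $q$ vulnerable votes. Immunity restricts the ways in which one voter can break a complete tie, whatever the tie-breaking rule is.

**Lemma 1.** *Let $R$ be neutral and let $r=t\circ R$ be $(n,q)$-immune. Let $X$ and $Y$ be $n$-voter profiles that agree except for one voter, who casts $u$ in $X$ and $u'$ in $Y$. Suppose $R(X)=\mathcal C$, and let $c\ne p$ satisfy $N_X(p,c)\le q$ and $N_Y(p,c)\le q$.*

*(a) If $u$ ranks $p$ above $c$ and $p\in R(Y)$, then $c\in R(Y)$.*

*(b) If $u'$ ranks $p$ above $c$ and $c\in R(Y)$, then $p\in R(Y)$.*

*Proof.* Let $A=R(Y)$, and suppose $a\in A$ and $z\notin A$. Since $|A|\le m-1$, there is a set $B\subseteq\mathcal C\setminus\{t(\mathcal C)\}$ with $|B|=|A|$. Choose a renaming $\pi$ with $\pi(A)=B$, $\pi(a)=t(B)$, and $\pi(z)=t(\mathcal C)$. Neutrality gives
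$$r(\pi X)=\pi(z)\qquad\text{and}\qquad r(\pi Y)=\pi(a).$$

If (a) fails, take $a=p$ and $z=c$. Then $(\pi X,\pi Y)$ is a frugal bribery with $N_X(p,c)$ vulnerable votes. If (b) fails, take $a=c$ and $z=p$. Then $(\pi Y,\pi X)$ is a frugal bribery with $N_Y(p,c)$ vulnerable votes. Each of these changes one vote and so contradicts immunity. ∎

For the rest of this section, the candidates are the integers modulo $m$, and
$$\sigma_j:\ j\succ j+1\succ\dots\succ j-1,\qquad\qquad \zeta_j:\ j\succ j-1\succ\dots\succ j+1 .$$
The pairs $(i,i+1)$ are called *cycle arcs*. A vote *reverses* a pair $(c,p)$ if it ranks $p$ above $c$. Thus the only cycle arc that $\sigma_j$ reverses is $(j-1,j)$, while $\zeta_j$ reverses every cycle arc except $(j,j+1)$. A profile $P$ is *tied* if $R(P)=\mathcal C$.

**Theorem 1.** *Let $m\ge4$, let $R$ be anonymous, neutral, and weakly efficient, and let $t$ be any tie-breaking rule. For every positive multiple $n$ of $m$, the rule $r=t\circ R$ admits a frugal bribery with $n$ voters that changes one vote and has at most*
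$$\frac{2n}{m}+m-2$$
*vulnerable votes. In particular, $\tau(r)\le2/m$.*

*Proof.* Write $n=(h+1)m$ and $q=2h+m=2n/m+m-2$. Suppose for a contradiction that $r$ is $(n,q)$-immune.

The plan is as follows. We start from a profile that is tied by symmetry, and show that a voter who casts $\zeta_0$ cannot break the tie. By anonymity, her presence also prevents other voters from breaking it. We then change their votes one at a time until a candidate is Pareto dominated.

*The setting.* For each $j\ne2$, let $h$ *fixed* voters cast $\sigma_j$. Their votes stay the same throughout. The remaining $h+m$ voters are *free*. By an *arc* we mean a cycle arc or one of the two pairs $(0,2)$ and $(1,3)$.

The vote $\sigma_j$ reverses $(0,2)$ only for $j\in\{1,2\}$, and reverses $(1,3)$ only for $j\in\{2,3\}$. No fixed voter casts $\sigma_2$, so each arc is reversed by at most $h$ fixed voters. However the free voters vote, each arc is then reversed by at most $q$ voters. Lemma 1 therefore applies to every arc whenever one free voter changes her vote in a tied profile.

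Initially, let $h$ free voters cast $\sigma_2$ and let the other $m$ cast $\zeta_0,\dots,\zeta_{m-1}$. The renaming $i\mapsto i+1$ only permutes the votes of this profile. By anonymity and neutrality, the nonempty set of winners is invariant under this renaming. So the initial profile is tied.

*Step 1. In a tied profile, a free voter can switch between $\zeta_0$ and $\zeta_2$ and the profile stays tied.*

We pass through an intermediate vote $\eta$. Let $L$ be the set of cycle arcs $(i,i+1)$ with $3\le i\le m-1$. These form a path from $3$ to $0$ through all candidates other than $1$ and $2$.

| Vote | Ranking | Arcs reversed |
|---|---|---|
| $\zeta_0$ | $0\succ m-1\succ\dots\succ3\succ2\succ1$ | $L$ and $(1,2),(1,3),(2,3)$ |
| $\eta$ | $2\succ0\succ m-1\succ\dots\succ3\succ1$ | $L$ and $(1,2),(1,3),(0,2)$ |
| $\zeta_2$ | $2\succ1\succ0\succ m-1\succ\dots\succ3$ | $L$ and $(1,2),(0,1),(0,2)$ |

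Suppose the voter moves between two consecutive rows, in either direction, and let $A$ be the new set of winners. If both rows reverse an arc $(c,p)$, the two parts of Lemma 1 give $c\in A\iff p\in A$.

The first two rows have $L$, $(1,2)$, and $(1,3)$ in common. The last two have $L$, $(1,2)$, and $(0,2)$ in common. In both cases the common arcs, read as undirected edges, connect all the candidates. Since $A$ is nonempty, $A=\mathcal C$.

*Step 2. In a tied profile, a free voter who casts $\zeta_0$ or $\zeta_2$ can switch to any vote and the profile stays tied.*

Let $Y$ be the new profile. By Step 1, the profile in which she casts $\zeta_0$ and the profile in which she casts $\zeta_2$ are both tied. Each agrees with $Y$ on all other voters. Every cycle arc is reversed by $\zeta_0$ or by $\zeta_2$, so Lemma 1(a) gives
$$i+1\in R(Y)\ \Longrightarrow\ i\in R(Y)\qquad\text{for all } i.$$
Hence $Y$ is tied.

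*Step 3. In a tied profile in which a free voter $v$ casts $\zeta_0$, any other free voter $w$ can switch to any vote and the profile stays tied.*

Let $u$ be the vote of $w$. Write $[x,y]$ for the profile in which $v$ casts $x$, $w$ casts $y$, and all other votes are unchanged. We are given that $[\zeta_0,u]$ is tied. By Step 1, $[\zeta_2,u]$ is tied. By anonymity, so is $[u,\zeta_2]$.

Now consider $Y=[\zeta_0,\zeta_2]$. It arises from the tied profile $[\zeta_0,u]$ when $w$ switches to $\zeta_2$. It also arises from the tied profile $[u,\zeta_2]$ when $v$ switches to $\zeta_0$. Every cycle arc is reversed by one of these two new votes, so Lemma 1(b) gives
$$i\in R(Y)\ \Longrightarrow\ i+1\in R(Y)\qquad\text{for all } i.$$
Hence $Y$ is tied. By Step 2, $w$ can now switch from $\zeta_2$ to any vote.

*The contradiction.* Start from the initial profile, and let $v$ be the voter who casts $\zeta_0$. By Step 3, change the votes of all other free voters to $\sigma_0$, one at a time. By Step 2, change the vote of $v$ to $\sigma_0$ as well. The resulting profile is tied.

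Every vote in this profile is some $\sigma_j$ with $j\ne2$, so every voter ranks $1$ above $2$. This contradicts weak efficiency. ∎

The proof is constructive. It visits a list of $O(n)$ profiles that does not depend on the rule. The first profile on the list that is not tied yields the bribery, after the renaming in Lemma 1.

We next check that each hypothesis of Theorem 1 is needed.

**Proposition 1.** *For every $m\ge4$ and any two of anonymity, neutrality, and weak efficiency, some correspondence has both properties and has frugal threshold at least $1/2$ under every tie-breaking rule.*

*Proof.* Consider a frugal bribery that replaces $c$ by $p$.

*Without weak efficiency.* Let $R(P)=\{x\}$ if more than half of the votes rank $x$ first, and let $R(P)=\mathcal C$ otherwise. Votes that rank $c$ first cannot be changed, so $c$ had no such majority. Thus $c=t(\mathcal C)$. Then $p$ needs a majority of first places, all of which come from vulnerable voters.

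*Without neutrality.* Fix one tie-breaking rule in the previous example, and regard the resulting voting rule as a single-valued correspondence.

*Without anonymity.* For $n\ge2$, hold a majority vote between the top choices of the first two voters, and select both if they tie. For $n=1$, select the top choice. This correspondence is neutral and Pareto efficient. A voter who nominated $c$ is not vulnerable, so $c$ remains a nominee. Hence $p$ needs at least $n/2$ votes against $c$, all from vulnerable voters. ∎

For two broad families of rules, the factor of two between Observation 1 and Theorem 1 essentially disappears.

**Theorem 2.** *Let $m\ge3$ and $r=t\circ R$, where $t$ is any tie-breaking rule.*

*(i) If $R$ is a scoring rule, then $\tau(r)\le1/m$.*

*(ii) If $R$ is pairwise, neutral, and weakly efficient, then $\tau(r)\le1/(m-1)$.*

*Proof.* (i) Let $c=0$ and $p=1$, and choose $i$ with $\alpha_i>\alpha_{i+1}$. Let $u$ be a vote that ranks $c$ last, and that ranks $p$ in position $i+1$ if $i\le m-2$ and first if $i=m-1$. Let $u'$ be $u$ with positions $i$ and $i+1$ exchanged. Both votes rank $p$ above $c$.

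Let $X$ consist of $h$ copies of each $\sigma_j$, together with the $m$ images of $u$ under the renamings $x\mapsto x+j$. This profile is tied by symmetry. Obtain $Y$ by replacing one vote $u$ with $u'$. The only winner in $Y$ is $p$ if $i\le m-2$, and $c$ if $i=m-1$.

So one of the conclusions of Lemma 1 fails, and $r$ is not $((h+1)m,\,h+m)$-immune. Letting $h$ grow gives the claim.

(ii) Let $n=m(m-1)h+2$ and $q=mh+2$. Since $q/n$ tends to $1/(m-1)$, it suffices to derive a contradiction from $(n,q)$-immunity.

For a profile $Z$ of $n-2$ votes, let $Z^+$ be $Z$ together with some vote $w$ and its reverse $\overline w$. Since $R$ is pairwise, $R(Z^+)$ does not depend on $w$. Call $Z$ *light* if each cycle arc is reversed by at most $q-1$ of its votes.

Let $Z$ and $Z'$ be light, and suppose $Z'$ arises from $Z$ by changing an adjacent pair $x\succ y$ in one vote to $y\succ x$. We claim that if $Z^+$ is tied, then so is $(Z')^+$.

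To see this, take any vote $w$ with $x$ directly above $y$, and let $w'$ be $w$ with these two exchanged. The profile $X=(Z,w,\overline w)$ is tied. The profile $Y=(Z,w',\overline w)$ has the same pairwise counts as $(Z')^+$, so $R(Y)$ does not depend on $w$.

- If $(x,y)$ is not a cycle arc, then for each cycle arc we can choose $w$ to reverse it. Lemma 1(a) gives $i+1\in R(Y)\Rightarrow i\in R(Y)$ for all $i$.
- Otherwise $(y,x)$ is not a cycle arc, and for each cycle arc we can choose $w'$ to reverse it. Lemma 1(b) gives $i\in R(Y)\Rightarrow i+1\in R(Y)$ for all $i$.

In both cases $R(Y)=\mathcal C$, which proves the claim.

Start with the profile $Z$ that has $(m-1)h$ copies of each $\sigma_j$. The pairwise counts of $Z^+$ are invariant under $i\mapsto i+1$, so $Z^+$ is tied. By adjacent exchanges, and one vote at a time, turn the copies of $\sigma_2$ into $h$ further copies of each other $\sigma_j$. At every stage, each cycle arc is reversed by at most $mh+1$ votes of $Z$. So $Z$ stays light and $Z^+$ stays tied.

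At the end, every vote in $Z$ ranks $1$ above $2$. Take $w$ with $2$ directly above $1$, and form $Y=(Z,w',\overline w)$ as before. Its pairwise counts do not depend on $w$, and each cycle arc is reversed at most $q$ times. Since $(2,1)$ is not a cycle arc, the argument of the first case shows that $Y$ is tied. But $2$ is Pareto dominated in $Y$, a contradiction. ∎

**Corollary 1.** *For $m\ge3$, the plurality, Borda, and maximin rules have frugal threshold exactly $1/m$.*

*Proof.* By Observation 1 and Theorem 2(i), only the upper bound for maximin remains. The profile $(\sigma_0,\dots,\sigma_{m-1})$ is tied. Replace $\sigma_1$ by $1\succ0\succ2\succ\dots\succ m-1$. Candidate $0$ now has score $2$ and every other candidate has score $1$. Conclusion (b) of Lemma 1 fails for $c=0$, $p=1$, and $q=1$, so the rule is not $(m,1)$-immune. ∎

The unweighted Borda reduction of [DMN17, Theorem 1] turns $s$ integers into an election with $4s+1$ candidates and $8s+2$ votes, two of which are vulnerable. Its share is exactly $1/m$. By Observation 1, that result cannot be improved in this respect.

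## 4 Results for Weighted Elections

In this section $m$ is fixed, and $k$ is the total weight of the vulnerable votes. All the problems are in NP. We reduce from PARTITION, which is NP-complete [GJ79]. Its input is a multiset $W$ of positive integers with sum $2K$, and it asks whether some submultiset has sum $K$.

One of the known reductions tolerates an arbitrarily small share.

**Observation 3.** *For Copeland$^\alpha$ with $\alpha\in[0,1)$ and four candidates, $\delta$-FRUGAL-BRIBERY is NP-complete for every $\delta>0$, and the frugal threshold is $0$.*

*Proof.* The reduction in [DMN17, Theorem 11] has a vulnerable vote $p\succ a\succ b\succ c$ of weight $w$ for each $w\in W$. It also has two non-vulnerable votes $a\succ p\succ b\succ c$ and $c\succ b\succ a\succ p$, of weight $K+1$ each. The tie-breaking order is $a,b,c,p$, the winner is $a$, and $p$ can be elected exactly when $W$ has a partition.

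The last two votes cancel on every pair except $\{a,p\}$, and $a$ beats $p$ however the vulnerable votes are changed. Raising both weights to any $M\ge K+1$ therefore changes no pairwise outcome. It lowers the share to $K/(K+M)$. ∎

For the next three rules, hardness begins at a positive share.

**Theorem 3.** *For the Borda rule, $\delta$-FRUGAL-BRIBERY has only NO instances if $\delta<1/m$. It is NP-complete if $m\ge4$ and $\delta\ge1/m$, or if $m=3$ and $\delta>1/3$.*

*Proof.* The first statement is Observation 1. In both reductions, ties are broken in favor of $p$.

Let $m\ge4$, and let $D$ be a fixed list of $m-4$ further candidates. Put
$$u:\ p\succ a\succ b\succ D\succ c,\qquad\qquad u':\ p\succ b\succ a\succ D\succ c.$$
Include each of the $m-1$ nontrivial cyclic shifts of $u$, and each of those of $u'$, with weight $K$. All of them rank $c$ above $p$. For each $w\in W$, add a vote $p\succ c\succ a\succ b\succ D$ of weight $w$.

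The total weight is $2Km$, and the average score is $T=Km(m-1)$. If the votes from $W$ were replaced by $u$ and $u'$ with weight $K$ each, every candidate would score $T$. Compared with that profile, the given profile raises $c$ and raises nobody else. So $c$ wins, exactly the votes from $W$ are vulnerable, and their share is $1/m$.

In the forward direction, a partition lets us make that replacement, and $p$ wins the tie.

Conversely, suppose $p$ wins after a frugal bribery. Its score is at most $T$, so all scores equal $T$. Hence all the vulnerable voters rank $p$ first, and give $K(m-2)+K(m-3)$ points to each of $a$ and $b$. This forces $a$ and $b$ into positions two and three of each of their votes. Those that rank $a$ second then have weight exactly $K$, which gives a partition.

Now let $m=3$, and let $M=\lambda K$ for an integer $\lambda\ge2$. Include a vote $p\succ c\succ a$ of weight $w$ for each $w\in W$, and one more such vote of weight $M$. Add $c\succ p\succ a$ with weight $M+K$ and $a\succ c\succ p$ with weight $M+2K$.

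The scores of $p,c,a$ are $3M+5K$, $4M+6K$, and $2M+4K$, so $c$ wins. The vulnerable share is $(M+2K)/(3M+5K)$, which is at most $\delta$ for a large enough constant $\lambda$.

The score of $p$ equals the average and cannot be raised. So $p$ wins exactly when it stays first in all the vulnerable votes and all three scores are equal. The non-vulnerable votes give $c$ a score of $3M+4K$, so this means that vulnerable votes of total weight $K$ rank $c$ second. As $M>K$, this is possible exactly when $W$ has a partition. ∎

For maximin there is a range of shares in which frugal bribery is possible but always easy.

**Theorem 4.** *For the maximin rule with $m\ge4$, $\delta$-FRUGAL-BRIBERY is in P if $\delta<1/(m-1)$ and NP-complete if $\delta\ge1/(m-1)$.*

*Proof.* Suppose a frugal bribery $(P,P')$ replaces $c$ by $p$. In $P'$, the score of $p$ is at most $N_{P'}(p,c)\le k$, so every score is at most $k$. For each $x\ne p$, choose $y(x)$ such that $N_{P'}(x,y(x))$ is the score of $x$.

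Suppose the map $y$ has a cycle $Q\subseteq\mathcal C\setminus\{p\}$. For $x\in Q$, let $f(x)$ be the weight of the votes in $P'$ whose best member of $Q$ is $x$. Then
$$f(x)\le N_{P'}(x,y(x))\le k\quad\text{for all }x\in Q,\qquad\text{and}\qquad\sum_{x\in Q}f(x)=n. \tag{2}$$

*The algorithm.* If $k<n/(m-1)$, then (2) rules out such a cycle. So there is a vote that ranks $p$ first and ranks $y(x)$ above $x$ for every $x\ne p$. Give this vote to all the vulnerable voters. The score of $p$ becomes at least $k$, and no other score exceeds its value in $P'$. Hence $p$ still wins. It therefore suffices to try each of the $m!$ votes as the common vote of the vulnerable voters.

*Hardness.* The candidates are $p$ and the integers modulo $m-1$, and ties are broken in favor of $p$. Let $\sigma_j$ be the cyclic order of the latter candidates that starts at $j$. Include the vote $\sigma_j\succ p$ with weight $K$ for $j\in\{0,1\}$, and with weight $2K$ for every other $j$. For each $w\in W$, add a vote $p\succ\sigma_0$ of weight $w$.

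We have $n=2K(m-1)$. Candidate $0$ has score at least $3K$. Candidate $p$ has score $2K$, and every $j\ne0$ has score at most $N_P(j,j-1)\le2K$. So $0$ wins, exactly the votes from $W$ are vulnerable, and their share is $1/(m-1)$.

In the forward direction, change vulnerable votes of total weight $K$ to $p\succ\sigma_1$. Then $N_{P'}(j,j-1)=2K$ for every $j$, so $p$ wins.

Conversely, suppose $p$ wins in $P'$. Every $x\ne p$ has $N_{P'}(x,p)\ge2K(m-2)>k$, so $y(x)\ne p$. Hence $y$ has a cycle $Q$ that avoids $p$. Since $n=(m-1)k$, (2) forces $Q=\mathcal C\setminus\{p\}$ and $f(x)=2K$ for all $x\in Q$. The non-vulnerable votes contribute $K$ to $f(0)$. So the vulnerable votes contribute exactly $K$, which gives a partition. ∎

For STV, hardness begins at an exponentially small share, which is $4/3$ times the frugal threshold.

**Theorem 5.** *For STV with $m\ge3$, $\delta$-FRUGAL-BRIBERY is in P if $\delta<1/(3\cdot2^{m-3})$ and NP-complete if $\delta>1/(3\cdot2^{m-3})$.*

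*Proof. The algorithm.* Assume $n>3\cdot2^{m-3}k$. Let $P^*$ be the profile in which every vulnerable voter moves $p$ to the top. We show that if any frugal bribery $(P,P')$ elects $p$, then $p$ wins in $P^*$. The algorithm then only has to evaluate $P^*$.

Let $s_j$ and $s_j^*$ be the tallies in round $j$ for $P'$ and $P^*$. Let $e_j$ be the candidate eliminated in round $j$ for $P'$. Assume inductively that the two counts agree on all eliminations before round $j$.

Passing from $P'$ to $P^*$ then only moves weight from other tallies to that of $p$. Together with (1), this gives
$$s_j^*(e_j)\le s_j(e_j)\le s_j(p)\le s_j^*(p)\le2^jk. \tag{3}$$

Suppose some candidate $z\notin\{p,e_j\}$ remains, so that $j\le m-3$. The candidate $e_{j+1}$ has no more votes than $z$ in round $j+1$, and therefore
$$s_{j+2}(p)\le s_{j+1}(p)+s_{j+1}(z)\le s_j(p)+s_j(e_j)+s_j(z)\le s_j^*(p)+s_j^*(e_j)+s_j^*(z).$$
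By (1), $n\le2^{m-3-j}s_{j+2}(p)$, so $s_{j+2}(p)>3\cdot2^jk$. With (3), it follows that $s_j^*(z)>2^jk\ge s_j^*(e_j)$.

Hence $e_j$ has the least tally for $P^*$, and only $p$ can tie with it. If it does, then by (3) the two also tie for $P'$, so $e_j$ comes after $p$ in the tie-breaking order. In either case $e_j$ is eliminated, which completes the induction.

*Hardness.* The candidates, in tie-breaking order, are $p,a,c,x_1,\dots,x_{m-3}$. Let $M=\lambda K$ for an integer $\lambda\ge3$. The votes are:

- $p\succ c\succ\cdots$ with weight $w$ for each $w\in W$, and once more with weight $M-K$;
- $c\succ p\succ\cdots$ with weight $M$;
- $a\succ c\succ p\succ\cdots$ with weight $M-K$;
- $x_j\succ c\succ p\succ\cdots$ with weight $3\cdot2^{j-1}M$, for $1\le j\le m-3$.

The total weight is $3\cdot2^{m-3}M$. Candidate $a$ is eliminated first. Then $p$ has $M+K$ against $2M-K$ for $c$, and is eliminated. After that, $x_1,x_2,\dots$ lose their ties with $c$ in turn. So $c$ wins, and exactly the votes in the first item are vulnerable. Their share is $(1+1/\lambda)/(3\cdot2^{m-3})$, which is at most $\delta$ for a large enough constant $\lambda$.

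In the forward direction, change votes from $W$ of total weight $K$ to $a\succ p\succ\cdots$. Now $p$, $a$, and $c$ have tally $M$ each, and $c$ is eliminated. Next $a$ is eliminated and $p$ reaches $3M$. Then $x_1,x_2,\dots$ lose their ties with $p$, and $p$ wins.

Conversely, suppose $p$ wins after a frugal bribery. At the start, $p$, $a$, and $c$ together have tally at most $3M$, while each $x_j$ has at least $3M$. So $a$ or $c$ is eliminated first. If it were $a$, then $c$ would have at least $2M-K$ and $p$ at most $M+K$, and $p$ would be eliminated next.

So $c$ is eliminated first. Its tally is at least $M$, which forces all three tallies to equal $M$. The vulnerable votes that now rank $a$ first therefore have weight exactly $K$. The vote of weight $M-K>K$ is not among them, so they give a partition of $W$. ∎

## 5 Conclusion and Future Work

Among rules that break the ties of an anonymous, neutral, and Pareto efficient correspondence on $m\ge4$ candidates, the best possible frugal threshold lies between $1/m$ and $2/m$. So no such rule improves on plurality by more than a factor of two. For Borda, maximin, and STV, we have also located the vulnerable share at which weighted frugal bribery becomes NP-complete.

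Theorem 1 leaves three questions open.

1. What is the best constant between $1$ and $2$? By Theorem 2, a rule that beats $1/(m-1)$ can be neither a scoring rule nor pairwise.
2. Does a similar bound hold for each large $n$? Our proof starts from an exact tie, so it needs $m$ to divide $n$.
3. Can neutrality be dropped if full Pareto efficiency is kept? The non-neutral rule in Proposition 1 is only weakly efficient.
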